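\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Gap}{Gap}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{On the Mixing Time of Hamiltonian Monte Carlo\\ and the Variance of the Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations well-tuned Hamiltonian Monte Carlo needs when the target is a smooth $d$-dimensional density $\pi$, with compact superlevel sets, for which $\pi^{-1/(d+1)}$ is convex. This class ranges from log-concave to Cauchy targets. From a warm start and at fixed accuracy the answer is $1+\Var_\pi(\log\pi)/d$, up to universal constants. The Metropolis-adjusted leapfrog method attains this order when its trajectories are long enough and its step size small enough, and no choice of these parameters or of a constant mass matrix improves on it. The energy diagnostic used in practice is therefore sharp on this class. The main step shows that, up to a constant factor and an error exponentially small in $d$, long exact trajectories are as effective as independent draws from the energy surface, whether or not the flow is ergodic. We also prove that exact dynamics with an energy-dependent integration time are geometrically ergodic in every dimension when $\pi^{-1/(d+\nu)}$ is convex for some $\nu>0$, and find the worst-case order of the spectral gap. All bounds count iterations, not gradient evaluations.
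\end{abstract}

\section{Introduction}

The subject of this paper is the speed at which Hamiltonian Monte Carlo (HMC) \cite{duane,neal11} can reach equilibrium when its trajectories are allowed to be long. Given a target density $\pi=e^{-U}$ in $d$ dimensions, one transition attaches a standard Gaussian momentum $p$ to the current point $x$, follows the flow of the energy $H(x,p)=U(x)+\|p\|^2/2$ for some time, and discards the momentum.

Livingstone, Betancourt, Byrne and Girolami \cite{lbbg} showed that if $\nabla U$ is bounded and $\pi$ has no exponential moment, then a fixed integration time cannot give geometric ergodicity. For a one-dimensional family of targets they also showed, using the virial theorem, that geometric ergodicity returns if the next point is drawn from the whole orbit. In that example every energy level is a single periodic orbit. It leaves open what long trajectories achieve in higher dimensions, and at what rate.

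There is a widely used heuristic answer \cite{bet16a,bet16b}. The flow explores an energy surface, and resampling the momentum makes the energy perform a random walk with steps of order $\sqrt d$. The number of iterations required should then be of order
\begin{equation}\label{eq:tau}
\tau:=\frac{\Var H}{d}=\frac12+\frac{\Var_\pi U}{d}.
\end{equation}
The reciprocal of $\tau$ is the population value of the \emph{energy Bayesian fraction of missing information} (E-BFMI), a diagnostic introduced in \cite{bet16a} and reported by the Stan software.

As an argument for fast mixing, this heuristic presupposes that the flow is ergodic on energy surfaces. That is false for every spherically symmetric target with $d\ge2$, since angular momentum is conserved, and for a general posterior the conserved quantities are unknown. The objection is a real one. In Section~\ref{sec:disc} we give a smooth unimodal target for which $\tau$ is bounded but a second conserved quantity slows the chain by a factor $\sqrt d$.

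Our main result is that the heuristic answer is nevertheless correct, up to universal constants, for every smooth target with compact superlevel sets such that $\pi^{-1/(d+1)}$ is convex. The result concerns warm starts and suitably tuned HMC. It needs no symmetry, condition number or isoperimetric constant, and the upper and lower bounds match for each individual target. Two facts lie behind it. First, conditioning on the energy removes almost all of the non-convexity of $U$. Second, a virial identity in which $x$ is replaced by an optimal transport displacement shows that a conserved quantity cannot resemble a function of position on an energy surface unless it is nearly constant there. So there is no need to identify the conserved quantities.

\subsection{Literature review}

Geometric ergodicity of HMC with a position-independent integration time is studied in \cite{lbbg,brss,dms20}. The No-U-Turn sampler with bounded tree depth is treated in \cite{dgksv,gruffaz}, and \cite{gruffaz} shows that it too fails to be geometrically ergodic for heavy tails.

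Explicit rates for randomised HMC are known in $L^2$ \cite{luwang} and in relative entropy \cite{monwang,mitra}; see \cite{br26} for a Metropolis-adjusted version. The results of \cite{luwang,monwang,mitra} assume log-concavity or a Poincar\'e, Talagrand or logarithmic Sobolev inequality. Each of these forces exponential tails. We borrow two devices from this literature. Testing the dynamics against the gradient of the solution of an elliptic equation is standard in hypocoercivity \cite{dms15,luwang}. Testing against the Brenier displacement is due to Lu \cite{lu}, and is applied to HMC in \cite{monwang,br26}. The new step here is to use it on a single energy surface, where convexity is available that the target itself lacks.

Densities with a convex negative power are the convex measures of Borell \cite{borell}. Their functional inequalities are developed in \cite{bl09,nguyen,km}, and our use of Reilly's formula follows the last two of these. Polynomial mixing bounds for other samplers on parts of this class appear in \cite{cdv,mfy}.

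It is well known that slow movement of $U$ limits Metropolis algorithms and HMC \cite{cps,neal11,bet16a}, and our lower bounds are a rigorous form of that observation. A link between HMC and slice sampling is described in \cite{zhang}. We know of no earlier upper bound on the mixing time of HMC in terms of $\tau$.

\subsection{Notation}

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Vectors carry the Euclidean norm and matrices the Frobenius norm. We put $\osc f:=\sup f-\inf f$ and $\|\rho-\rho'\|_{TV}:=\sup_A|\rho(A)-\rho'(A)|$, and $W_2$ is the quadratic Wasserstein distance. Gamma distributions have unit rate. The letter $\xi$ denotes a standard exponential variable independent of everything introduced before it.

For a $\pi$-invariant kernel $P$, the mixing time from an $M$-warm start is
\[
\tmix(M,\delta):=\min\{k:\ \|\rho P^k-\pi\|_{TV}\le\delta\text{ for all probability measures }\rho\le M\pi\}.
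\]
If $P$ is reversible, its Dirichlet form is $\Dir(f):=\langle f,f-Pf\rangle_{L^2(\pi)}$, and $\Gap(P):=\inf_f\Dir(f)/\Var_\pi f$.

\section{Overview of Main Results}

We use three assumptions. The first is qualitative and is in force throughout.

\medskip
\noindent\textbf{A1} \emph{The state space $\X\subseteq\R^d$ is open and convex, $U\in C^\infty(\X)$, $\pi=e^{-U}$ is a probability density, and each set $\X_E:=\{x\in\X:U(x)\le E\}$ is compact.}

\medskip
\noindent\textbf{A2}$(n)$ \emph{The function $V:=e^{U/n}$ is convex. Equivalently, $\nabla^2U+n^{-1}\nabla U\nabla U^t\succeq0$.}

\medskip
Here $n>0$, and the assumption becomes weaker as $n$ decreases. It holds for all $n$ if $\pi$ is log-concave. It holds with $n=d+\nu$ for a Student distribution with $\nu$ degrees of freedom and any scale matrix.

Two samplers are defined in Section~\ref{sec:hmc}. The kernel $P_{T,\e}$ is ordinary Metropolis-adjusted HMC, with leapfrog step size $\e$ and a geometric number of steps of mean approximately $T/\e$. The idealised kernel $P_\zeta$ follows the exact flow for an exponential time with mean $\zeta(H)$. Writing $D(E)$ for the diameter of $\X_E$, we ask that this time be long enough to cross the accessible region at unit speed.

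\medskip
\noindent\textbf{A3} \emph{The measurable function $\zeta:\R\to(0,\infty)$ satisfies $\zeta(E)\ge D(E+2d)$ for all $E\ge\min U$.}

\medskip
The lower bounds apply to all \emph{energy-limited} kernels (Definition~\ref{def:limited}). These include $P_\zeta$, and Metropolis-adjusted HMC with any step size, any constant mass matrix and any position-independent law for the number of steps.

\begin{thm}\label{thm:main}
Suppose that \textbf{A1} and \textbf{A2}$(d+1)$ hold. Then $\tau<\infty$, and:

(i) Every energy-limited kernel has $\tmix(4,1/4)\ge c\,\tau$.

(ii) Let $M\ge2$ and $0<\delta\le1/2$. For all sufficiently large $T$, and all sufficiently small $\e$ given $T$, the kernel $P_{T,\e}$ has
\[
\tmix(M,\delta)\le C\,\tau\log^3(M/\delta).
\]
The thresholds for $T$ and $\e$ depend on $\pi$, $M$ and $\delta$.
\end{thm}

In particular, the smallest value of $\tmix(4,1/4)$ over all tunings of HMC is $\asymp\tau$. Proposition~\ref{prop:cube} shows that the power $3$ cannot be reduced. Part (ii) is deduced from the following result for the idealised sampler.

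\begin{thm}\label{thm:dynamic}
Suppose that \textbf{A1} and \textbf{A3} hold.

(i) If \textbf{A2}$(d+\nu)$ holds for some $\nu>0$, then $P_\zeta$ is geometrically ergodic and
\[
\Gap(P_\zeta)\ge c\min\{1,\ \nu/d,\ \nu^2/d\}.
\]

(ii) If \textbf{A2}$(d+1)$ holds, then for all bounded measurable $f$ and all $k\ge0$,
\[
\Var_\pi(P_\zeta^kf)\le C\exp\{-c(k/\tau)^{1/3}\}\,(\osc f)^2 .
\]
\end{thm}

On Student targets no reversible energy-limited kernel improves the order in (i), by Proposition~\ref{prop:student}. The one-dimensional potentials $\beta^{-1}(1+x^2)^{\beta/2}$ considered in \cite{lbbg} satisfy \textbf{A2}$(1+\beta)$, so (i) covers all of them.

The key to (ii) is a comparison with the sampler that the heuristic of the introduction has in mind. This sampler draws $p$, and then draws an independent point from the microcanonical distribution on the resulting energy surface. Its Dirichlet form is
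\[
\Dir_*(f):=\E\Var(f(X)\mid H).
\]

\begin{thm}\label{thm:compare}
Suppose that \textbf{A1}, \textbf{A2}$(2d/3)$ and \textbf{A3} hold, and let $\Dir$ be the Dirichlet form of $P_\zeta$. For all bounded measurable $f$,
\[
\Dir(f)\le\Dir_*(f)\le C\,\Dir(f)+Ce^{-cd}(\osc f)^2 .
\]
\end{thm}

Two examples illustrate these results. For a Student target with $\nu\ge1$, formula \eqref{eq:student} below gives $\tau\asymp1+d/\nu$, whatever the scale matrix.

For a less symmetric example, take linear regression with $N$ observations, coefficients $\gamma\in\R^{d-1}$ and log-concave errors of unknown scale $\lambda$. Give $\gamma/\lambda$ a log-concave prior, and independently give $\lambda$ the prior $d\lambda/\lambda$. The posterior density of $(\gamma,\lambda)$ is proportional to $\lambda^{-n}e^{-W(\gamma/\lambda,1/\lambda)}$, with $W$ convex and $n=d+N$. The function $\lambda e^{W(\gamma/\lambda,1/\lambda)/n}$ is convex, being a restriction of the perspective of $e^{W/n}$, so \textbf{A2}$(d+N)$ holds. Whenever \textbf{A1} and \textbf{A3} hold, all three theorems apply, and $\Gap(P_\zeta)\ge c\min\{1,N/d\}$ for every design matrix.

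\section{Preliminaries}

We collect the known results that will be used. The first is from \cite[Theorem 2.1]{rr97}.

\begin{prop}\label{prop:rr}
Let $P$ be reversible, positive semidefinite on $L^2(\pi)$, $\pi$-irreducible and aperiodic. If $\Gap(P)>0$, then $P$ is geometrically ergodic: there is $\varrho<1$ such that $\|P^k(x,\cdot)-\pi\|_{TV}=O(\varrho^k)$ for $\pi$-a.e.\ $x$.
\end{prop}

The next follows from the weighted Reilly formula \cite{km}, whose boundary term is non-negative on a convex domain.

\begin{prop}\label{prop:reilly}
Let $\Omega$ be a bounded convex domain with smooth boundary, and let $U,f_0\in C^\infty(\overline\Omega)$ with $\int_\Omega f_0e^{-U}=0$. The equation $\Delta\phi-\nabla U\cdot\nabla\phi=f_0$ has a solution $\phi\in C^\infty(\overline\Omega)$ with zero normal derivative, and
\[
\int_\Omega\big(\|\nabla^2\phi\|^2+\nabla\phi^t\,\nabla^2U\,\nabla\phi\big)e^{-U}\le\int_\Omega f_0^2e^{-U}.
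\]
\end{prop}

We also need the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{villani}.

\begin{prop}\label{prop:brenier}
Let $\rho$ and $\rho'$ be probability densities on a compact convex set. There is a convex Lipschitz function $\psi:\R^d\to\R$ such that $\nabla\psi$ pushes $\rho$ to $\rho'$ and attains $W_2(\rho,\rho')$. For $\rho$-a.e.\ $x$,
\[
\rho(x)=\rho'(\nabla\psi(x))\det\nabla^2\psi(x),
\]
where $\nabla^2\psi$ is the density of the absolutely continuous part of the distributional Hessian.
\end{prop}

The first inequality below is a weak form of the weighted Payne--Weinberger inequality \cite{fnt}. The second follows from it and Peyre's bound $W_2(F\rho,\rho)\le2\|F\rho-\rho\|_{\dot H^{-1}(\rho)}$ \cite{peyre}.

\begin{prop}\label{prop:pw}
Let $\rho$ be a log-concave probability density whose support has diameter at most $D$. For smooth $g$, and for $F\ge0$ with $\int F\,d\rho=1$,
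\[
\Var_\rho g\le\frac{D^2}{4}\int\|\nabla g\|^2d\rho,\qquad W_2^2(F\rho,\rho)\le D^2\Var_\rho F .
\]
\end{prop}

Finally, a log-concave density on the line is a concave function of the quantile level \cite{bobkov}. This has the following consequence.

\begin{prop}\label{prop:1d}
Let $R$ have a log-concave density $q$ on $\R$, and let $b$ be the value of $q$ at the median. Then, for a.e.\ $r$,
\[
2b\min\{\PP(R\le r),\PP(R>r)\}\le q(r)\le 2b .
\]
\end{prop}

\section{Hamiltonian Monte Carlo}\label{sec:hmc}

Write $z=(x,p)$, $K=\|p\|^2/2$, $H=U+K$ and $\mu=\pi\otimes N(0,I)$. Under $\mu$, the kinetic energy $K$ is Gamma$(d/2)$ and independent of $x$, which explains \eqref{eq:tau}. The Hamiltonian flow $\varphi_t(z)=(x_t,p_t)$ has generator
\[
\mathcal A=p\cdot\nabla_x-\nabla U\cdot\nabla_p .
\]
It exists for all time because the sublevel sets of $H$ are compact.

Under \textbf{A2}$(n)$ the sets $\X_E$ are convex and every critical point of $U$ is a global minimum. For $E>\min U$ the set $\{H=E\}$ is therefore a smooth compact hypersurface. It carries the microcanonical distribution $\mu_E$, which is the conditional law of $z$ given $H=E$ and is invariant under the flow. Under $\mu_E$, the position has density proportional to $(E-U)_+^{d/2-1}$, and $p=\sqrt{2K}\,\theta$ with $\theta$ independent of $x$ and uniform on the unit sphere.

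The idealised sampler is
\[
P_\zeta f(x):=\E f\big(x_{\zeta(H)\xi}\big),\qquad p\sim N(0,I).
\]
We write $P_T$ when $\zeta$ is the constant $T$.

A leapfrog step of size $\e$ maps $(x,p)$ to $(x',p')$, where
\[
x'=x+\e p-\tfrac12\e^2\nabla U(x),\qquad p'=p-\tfrac12\e\big(\nabla U(x)+\nabla U(x')\big).
\]
Let $\Psi$ consist of $L$ such steps followed by a change of sign of the momentum. Metropolis-adjusted HMC draws $p$ and $L$, and moves to the position of $\Psi z$ with probability $1\wedge e^{H(z)-H(\Psi z)}$. A trajectory that leaves $\X$ is rejected. The kernel $P_{T,\e}$ takes $L=\lceil T\xi/\e\rceil$.

\subsection{Energy-limited kernels}

\begin{defn}\label{def:limited}
A kernel is \emph{energy-limited} if its transition $X\to X'$ can be generated together with two variables $\Gamma,\Gamma'$ in such a way that, when $X\sim\pi$,
\[
U(X)+\Gamma=U(X')+\Gamma',
\]
and both $(X,\Gamma)$ and $(X',\Gamma')$ have law $\pi\otimes\mathrm{Gamma}(d/2+1)$.
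\end{defn}

\begin{prop}
Metropolis-adjusted HMC is energy-limited for every step size, constant mass matrix and position-independent law of $L$. So is exact HMC with any rule for the integration time that leaves $\mu$ invariant, and in particular $P_\zeta$.
\end{prop}

\begin{proof}
For the exact flow, add the same $\xi$ to the initial and final kinetic energies. For the adjusted method we treat the acceptance variable as an extra energy, as in \cite{neal20}. Condition on $L$, take a fresh $\xi$, and put $\xi'=\xi+H(z)-H(\Psi z)$. Accepting when $\xi'>0$ gives the correct probability. Send $(z,\xi)$ to $(\Psi z,\xi')$ on acceptance, and to itself otherwise. Since $\Psi$ is a volume-preserving involution, so is this map. It conserves $H+\xi$, and hence preserves $\mu\otimes\mathrm{Exp}(1)$. Take $\Gamma$ and $\Gamma'$ to be the values of $K+\xi$ before and after. A constant mass matrix does not change the law of the kinetic energy.
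\end{proof}

\subsection{The law of the potential energy}

It is convenient to smooth $U$ slightly. Let $X\sim\pi$ and $Y:=U(X)+\xi$. Denote the median of $Y$ by $y_0$ and its lower quartile by $y_1$.

\begin{lem}\label{lem:law}
Suppose that \textbf{A2}$(n)$ holds with $n=d+1$. There is a number $s>0$ such that:

(i) $y_0-y_1\ge s/16$ and $\Var Y\asymp s^2$;

(ii) the density of $Y$ is at least $(2s)^{-1}\min\{\PP(Y\le y),\PP(Y>y)\}$ at a.e.\ $y\le y_0+n$;

(iii) $\PP(Y\ge y_0+n/2)\le e^{-n/(2s)}$.
\end{lem}

\begin{proof}
The density of $Y$ is $e^{-y}\Vol(\X_y)$. Hence the density of $e^{-Y/n}$ at $r>0$ is
\[
n\,r^{d}\Vol\{V\le1/r\}=n\Vol\{x\in r\X:\ rV(x/r)\le1\}.
\]
The function $(x,r)\mapsto rV(x/r)$ is convex. The last expression is thus proportional to the volume of a section of a convex set, and is log-concave in $r$ by the Brunn--Minkowski inequality. So $R:=e^{-(Y-y_0)/n}$ is log-concave with median $1$. Take $q$ and $b$ as in Proposition~\ref{prop:1d}, and put $s:=n/b$.

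The density of $Y$ at $y$ is $rq(r)/n$ with $r=e^{-(y-y_0)/n}$. Since $r\ge1/e$ for $y\le y_0+n$, (ii) follows. Integrating the lower bound on $q$ gives
\[
\PP(R\le1-t)\le\tfrac12e^{-2bt},\qquad\PP(R\ge1+t)\le\tfrac12e^{-2bt}\qquad(t\ge0).
\]
Taking $t=1-e^{-1/2}>1/4$ gives (iii).

Since $q\le2b$ and $R>0$, we have $b\ge1/4$, and the upper quartile of $R$ is at least $1+1/(8b)$. Therefore $y_0-y_1\ge n/(16b)$, and so $\Var Y\ge cs^2$. Conversely, $|\log r|\le2|r-1|$ for $r\ge1/2$, and $\E[\log^4R;R<1]\le2b\int_0^1\log^4r\,dr=48b$. Thus
\[
\E\log^2R\le4\,\E(R-1)^2+\big(48b\,\PP(R<1/2)\big)^{1/2}\le2b^{-2}+(48be^{-b})^{1/2}\le Cb^{-2},
\]
which gives $\Var Y\le Cs^2$.
\end{proof}

Since $\Var Y=\Var_\pi U+1$, the lemma shows that $\tau$ is finite and that
\begin{equation}\label{eq:stau}
\tau\asymp1+s^2/d .
\end{equation}

\section{Results for an energy-dependent integration time}

In this section \textbf{A3} holds, $P=P_\zeta$, and $\Dir$ is its Dirichlet form.

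\subsection{A virial identity}

Regard a bounded measurable function $f$ on $\X$ as a function of $z$, and define
\[
h(z):=\frac12\int_\R e^{-|t|}f(\varphi_{\zeta(H)t}z)\,dt,\qquad
\dot h(z):=\frac12\int_\R\operatorname{sgn}(t)\,e^{-|t|}f(\varphi_{\zeta(H)t}z)\,dt .
\]
Note that $\inf f\le h\le\sup f$. The next lemma says that if $\Dir(f)$ is small, then $f$ is close to the almost conserved quantity $h$.

\begin{lem}\label{lem:virial}
The kernel $P$ is reversible and positive semidefinite, and
\begin{equation}\label{eq:dirichlet}
\Dir(f)=\|f-h\|_{L^2(\mu)}^2+\|\dot h\|_{L^2(\mu)}^2\le\Dir_*(f).
\end{equation}
If $E>\min U$ and $w$ is a smooth vector field on a neighbourhood of $\X_E$, then
\begin{equation}\label{eq:virial}
\int h\,\big(p^t\nabla w\,p-\nabla U\cdot w\big)\,d\mu_E=-\frac1{\zeta(E)}\int\dot h\;p\cdot w\,d\mu_E .
\end{equation}
\end{lem}

\begin{proof}
The maps $z\mapsto\varphi_{\zeta(H)t}z$ preserve every $\mu_E$, so they induce a unitary group on $L^2(\mu)$. In its spectral representation, $f\mapsto h$ and $f\mapsto\dot h$ are multiplication by $1/(1+\omega^2)$ and $i\omega/(1+\omega^2)$. Time reversal gives $Pf=\E_\mu[h\mid x]$. Hence $P$ is self-adjoint and positive semidefinite, and $\Dir(f)=\langle f,f-h\rangle_{L^2(\mu)}$. The equality in \eqref{eq:dirichlet} is then the identity
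\[
\frac{\omega^2}{1+\omega^2}=\frac{\omega^4}{(1+\omega^2)^2}+\frac{\omega^2}{(1+\omega^2)^2}.
\]
This multiplier is at most $1$ and annihilates functions of $H$. So $\Dir(f)\le\|f-\E[f\mid H]\|_{L^2(\mu)}^2=\Dir_*(f)$.

Along an orbit of energy $E$, the function $h$ is Lipschitz in time with derivative $\dot h/\zeta(E)$. Also $\mathcal A(p\cdot w)=p^t\nabla w\,p-\nabla U\cdot w$. The time derivative of $h\;p\cdot w$ has mean zero under the invariant measure $\mu_E$, and this is \eqref{eq:virial}.
\end{proof}

For conserved $h$ and $w(x)=x$, equation \eqref{eq:virial} is the virial theorem used in \cite{lbbg}. We will make two other choices of $w$, both depending on $f$.

\subsection{Geometric ergodicity}

Since \textbf{A2}$(n)$ weakens as $n$ decreases, it suffices to prove Theorem~\ref{thm:dynamic}(i) for $\nu\le d$. Put $n=d+\nu\le2d$ and $\Lambda:=d/\min\{\nu,\nu^2\}\ge1$.

Fix $f\in C_c^\infty(\X)$ and $\ell>\min U$, and let $\Omega:=\{U<\ell\}$. Let $\bar f$ be the $\pi$-average of $f$ over $\Omega$, put $f_0:=f-\bar f$, and take $\phi$ from Proposition~\ref{prop:reilly}. We write $\|\cdot\|_\Omega$ for the $L^2(\mu)$ norm on $\Omega\times\R^d$.

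\begin{lem}\label{lem:elliptic}
We have $\|\nabla^2\phi\|_\Omega^2+\big\|\nabla\phi/D(U+2d)\big\|_\Omega^2\le C\Lambda\|f_0\|_\Omega^2$.
\end{lem}

\begin{proof}
Normalise so that $\|f_0\|_\Omega=1$. Put $\alpha:=\|\nabla^2\phi\|_\Omega$ and $u:=\nabla U\cdot\nabla\phi=\Delta\phi-f_0$, so that $\|u\|_\Omega\le\sqrt d\,\alpha+1$. Proposition~\ref{prop:reilly} and \textbf{A2}$(n)$ give $\alpha^2\le1+\|u\|_\Omega^2/n$. Hence
\[
\nu\alpha^2\le2\sqrt d\,\alpha+n+1\le\tfrac12\nu\alpha^2+2d/\nu+3d .
\]
It follows that $\alpha^2\le10\Lambda$ and $\|u\|_\Omega^2/n\le C\Lambda$.

For the second term we write $\pi$ as a mixture of log-concave laws. Draw $x$ from $\pi$ conditioned on $\Omega$, draw $B\sim\mathrm{Beta}(n,n+2)$ independently, and set $t:=V(x)/B$. The joint density of $(x,t)$ is proportional to $t^{-n-1}(1-V(x)/t)_+^{n+1}$. The conditional law $\rho_t$ of $x$ given $t$ is therefore log-concave. Let $D_t$ be the diameter of its support, and put
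\[
\mathcal L_t\phi:=\Delta\phi+\nabla\log\rho_t\cdot\nabla\phi=f_0+(1-Q)u,\qquad Q:=\frac{n+1}{n}\,\frac{B}{1-B}.
\]
The variable $Q$ is independent of $x$, with mean $1$ and variance $(2n+1)/n^2\le3/n$.

Integration by parts gives $\int\|\nabla\phi\|^2d\rho_t=-\int(\phi-\int\phi\,d\rho_t)\,\mathcal L_t\phi\,d\rho_t$. There is no boundary term, since $\rho_t$ is $C^1$ on $\overline\Omega$ and $\phi$ has zero normal derivative. By Proposition~\ref{prop:pw},
\[
D_t^{-2}\int\|\nabla\phi\|^2d\rho_t\le\int(\mathcal L_t\phi)^2d\rho_t .
\]
Now average over $t$. On the event $B\ge1/e$ we have $t\le eV(x)$, and so $D_t\le D(U(x)+2d)$. The probability of this event is positive, continuous in $n\ge1$, and tends to $1$ as $n\to\infty$. It is therefore at least $c$, and
\[
c\,\big\|\nabla\phi/D(U+2d)\big\|_\Omega^2\le1+3\|u\|_\Omega^2/n\le C\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}(i)]
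Let $g:=p\cdot\nabla\phi$. Then $\mathcal Ag=f_0+(p^t\nabla^2\phi\,p-\Delta\phi)$. Given $x$, the bracket has mean zero and variance $2\|\nabla^2\phi\|^2$. By \textbf{A3} we have $\zeta(H)\ge D(U+2d)$, so Lemma~\ref{lem:elliptic} gives
\[
\|\mathcal Ag\|_\Omega+\|g/\zeta(H)\|_\Omega\le C\sqrt\Lambda\,\|f_0\|_\Omega .
\]
With all integrals restricted to $\Omega\times\R^d$,
\[
\|f_0\|_\Omega^2=\int f_0\,\mathcal Ag\,d\mu=\int(f-h)\mathcal Ag\,d\mu+\int_{H<\ell}(h-\bar f)\mathcal Ag\,d\mu+\int_{H\ge\ell}(h-\bar f)\mathcal Ag\,d\mu .
\]
Apply \eqref{eq:virial} to $f_0$, with $w=\nabla\phi$, on each surface with $E<\ell$. The middle term becomes $-\int_{H<\ell}\dot h\,g/\zeta(H)\,d\mu$. The Cauchy--Schwarz inequality and \eqref{eq:dirichlet} now give
\[
\|f_0\|_\Omega\le C\sqrt\Lambda\,\Big(\Dir(f)^{1/2}+\mu(H\ge\ell)^{1/2}\osc f\Big).
\]
Letting $\ell\to\infty$ gives $\Var_\pi f\le C\Lambda\,\Dir(f)$. This extends to $L^2(\pi)$ by density.

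It remains to check the conditions of Proposition~\ref{prop:rr}. For small $t>0$, locally uniformly in $x$, the map $p\mapsto(x_t-x)/t$ is $C^1$-close to the identity on the unit ball. It is then a diffeomorphism onto a set containing the ball of radius $1/2$. The integration time has a positive density, so $P(x,\cdot)$ charges every set of positive volume in a ball around $x$, whose radius is locally bounded below. Since $\X$ is connected, $P$ is $\pi$-irreducible and aperiodic.
\end{proof}

\subsection{Mixing within an energy surface}

We now prove Theorem~\ref{thm:compare}. Its first inequality is in \eqref{eq:dirichlet}. The second is trivial for $d<6$ if $C$ is large enough, so assume $d\ge6$ and put $n=2d/3$.

Fix $E>\min U$. On the surface $\{H=E\}$ the kinetic energy is a function of position, $K(x)=E-U(x)$. Let $\sigma$ be the probability density on $\X_E$ proportional to $K^{d/2}$, and let $\kappa:=\int(2K/d)\,d\mu_E$. For any function $g$ of position,
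\begin{equation}\label{eq:sigma}
\int\frac{2K}{d}\,g\,d\mu_E=\kappa\int g\,d\sigma .
\end{equation}
The density $\sigma$ can fail to be log-concave only where $K>n$, whereas $K$ is typically close to $d/2$. We measure the failure by
\[
r(x):=e^{K(x)/n}\mathbf 1\{K(x)>n\},\qquad\eta:=\int r\,d\sigma .
\]
It is essential that this error term contains no derivative of $U$.

\begin{lem}\label{lem:convex}
For all $x,y$ in the interior of $\X_E$,
\begin{equation}\label{eq:tangent}
\frac{\nabla U(x)\cdot(y-x)}{K(x)}\le\log\frac{K(x)}{K(y)}+r(x)+r(y).
\end{equation}
Moreover, $\sigma\ge(1-\eta)\tilde\sigma$ for some log-concave probability density $\tilde\sigma$ on $\X_E$.
\end{lem}

\begin{proof}
Put $v_E:=e^{E/n}$ and $\Phi(v):=-\log(E-n\log v)$ for $0<v<v_E$, so that $\Phi\circ V=-\log K$. Writing $K=E-n\log v$,
\[
\Phi'(v)=\frac{n}{vK},\qquad\Phi''(v)=\frac{n(n-K)}{v^2K^2}.
\]
So $\Phi$ is increasing, convex where $K\le n$ and concave where $K>n$. Let $\tilde\Phi$ equal $\Phi$ where $K\le n$, and continue it by its tangent line where $K>n$. Then $\tilde\Phi$ is convex and increasing. Where $K>n$ we have $\Phi\le\tilde\Phi\le-\log n$ and $0<\tilde\Phi'\le\Phi'$. In that region, therefore,
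\[
0\le\tilde\Phi-\Phi\le\log(K/n)\le e^{K/n},\qquad
0\le v_E(\Phi'-\tilde\Phi')\le\frac nKe^{K/n}\le e^{K/n}.
\]
Let $v=V(x)$ and $v'=V(y)$. Using the convexity of $V$ and then that of $\tilde\Phi$,
\begin{align*}
\frac{\nabla U(x)\cdot(y-x)}{K(x)}&=\Phi'(v)\,\nabla V(x)\cdot(y-x)\le\Phi'(v)(v'-v)\\
&\le\tilde\Phi(v')-\tilde\Phi(v)+r(x)\le\Phi(v')-\Phi(v)+r(x)+r(y).
\end{align*}
This is \eqref{eq:tangent}.

The function $\exp(-\frac d2\tilde\Phi\circ V)$ is log-concave. It is at most $K^{d/2}$, with equality where $K\le n$. Its normalisation $\tilde\sigma$ therefore satisfies $\sigma\ge\sigma(K\le n)\,\tilde\sigma\ge(1-\eta)\tilde\sigma$.
\end{proof}

\begin{lem}\label{lem:cost}
If $1/2\le\hat F\le2$ and $\int\hat F\,d\sigma=1$, then $W_2^2(\hat F\sigma,\sigma)\le CD(E)^2(\Var_\sigma\hat F+\eta)$.
\end{lem}

\begin{proof}
For probability measures on $\X_E$, the quantity $W_2^2$ is at most $D(E)^2$ times the total variation distance. So we may assume $\eta\le1/2$, in which case $\tilde\sigma\le2\sigma$. Put $\tilde F:=\hat F/\int\hat F\,d\tilde\sigma$. The measure $\sigma-(1-\eta)\tilde\sigma$ is non-negative with mass $\eta$. Hence $\|\sigma-\tilde\sigma\|_{TV}\le\eta$ and $\|\hat F\sigma-\tilde F\tilde\sigma\|_{TV}\le2\eta$. By Proposition~\ref{prop:pw},
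\[
W_2^2(\tilde F\tilde\sigma,\tilde\sigma)\le D(E)^2\Var_{\tilde\sigma}\tilde F\le8D(E)^2\Var_\sigma\hat F .
\]
The triangle inequality completes the proof.
\end{proof}

By shifting and scaling $f$, it is enough to prove Theorem~\ref{thm:compare} when $1\le f\le2$, with $\osc f$ replaced by $1$. Then $1\le h\le2$. On the surface $\{H=E\}$ we regard $h$ as a function of $(x,\theta)$, and define
\[
F(x):=\int h\,d\theta,\qquad\chi(x):=\int(h-f)^2d\theta,\qquad\Sigma(x):=\frac{d}{F(x)}\int h\,\theta\theta^t\,d\theta ,
\]
where $d\theta$ is the uniform probability measure. Since $f$ does not depend on $\theta$,
\begin{equation}\label{eq:chi}
\chi=(F-f)^2+\int(h-F)^2d\theta .
\end{equation}

\begin{lem}\label{lem:isotropy}
We have $\log\det\Sigma\ge-2\chi$.
\end{lem}

\begin{proof}
The matrix $S:=\Sigma-I$ is symmetric and traceless, with eigenvalues at least $-1/2$. The function $q(\theta):=d\cdot\theta^tS\theta$ has mean zero and second moment $2d\|S\|^2/(d+2)$. Therefore
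\[
F\|S\|^2=F\tr(S\Sigma)=\int(h-F)\,q\,d\theta\le\sqrt{2\chi}\,\|S\|,
\]
and so $\|S\|^2\le2\chi$. Now sum the inequality $\log(1+t)\ge t-t^2$, valid for $t\ge-1/2$, over the eigenvalues of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Put $Z:=\int F\,d\sigma\in[1,2]$, $\hat F:=F/Z\in[1/2,2]$ and $a:=\Var_\sigma\hat F$. Let $\nabla\psi$ be the Brenier map from $\hat F\sigma$ to $\sigma$, and let $w(x):=\nabla\psi(x)-x$.

\emph{Step 1: the virial inequality.} Let $\psi_j$ be standard mollifications of $\psi$, and let $w_j:=\nabla\psi_j-x$. Apply \eqref{eq:virial} to $w_j$, integrate over $\theta$, and use \eqref{eq:sigma} and the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:step1}
\kappa\int\Big[\tr(\Sigma\nabla^2\psi_j)-d-\frac{d}{2K}\nabla U\cdot w_j\Big]F\,d\sigma
\le\frac{\|\dot h\|_{L^2(\mu_E)}}{\zeta(E)}\Big(\kappa\int\|w_j\|^2d\sigma\Big)^{1/2}.
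\end{equation}
Almost everywhere, $w_j\to w$ boundedly and $\nabla^2\psi_j\to\nabla^2\psi$. Also $\tr(\Sigma\nabla^2\psi_j)\ge0$, and $\|\nabla U\|/K$ is $\sigma$-integrable. By Fatou's lemma and dominated convergence, \eqref{eq:step1} holds with $\psi$ and $w$ in place of $\psi_j$ and $w_j$.

We have $\int\|w\|^2d\sigma\le2W_2^2(\hat F\sigma,\sigma)$, $\zeta(E)\ge D(E)$ and $Z\ge1$. Lemma~\ref{lem:cost} therefore gives
\begin{equation}\label{eq:step1b}
\kappa\int\Big[\tr(\Sigma\nabla^2\psi)-d-\frac{d}{2K}\nabla U\cdot w\Big]\hat F\,d\sigma\le C\,\|\dot h\|_{L^2(\mu_E)}\sqrt{\kappa(a+\eta)} .
\end{equation}

\emph{Step 2: the integrand.} Write $y=\nabla\psi(x)$. Apply $t-1\ge\log t$ to the eigenvalues of $\Sigma\nabla^2\psi$, which are positive a.e. By Lemma~\ref{lem:isotropy} and Proposition~\ref{prop:brenier},
\[
\tr(\Sigma\nabla^2\psi)-d\ge\log\det\Sigma+\log\det\nabla^2\psi\ge-2\chi+\log\hat F+\frac d2\log\frac{K(x)}{K(y)} .
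\]
When we subtract $d/2$ times \eqref{eq:tangent}, the last logarithm cancels. The bracket in \eqref{eq:step1b} is thus at least
\[
\log\hat F(x)-2\chi(x)-\tfrac d2\big(r(x)+r(y)\big).
\]
Under $\hat F\sigma$ the point $y$ has law $\sigma$. Moreover $\int\hat F\log\hat F\,d\sigma\ge a/4$, because $t\log t$ has second derivative at least $1/2$ on $[1/2,2]$. The left side of \eqref{eq:step1b} is therefore at least $\kappa(a/4-4\int\chi\,d\sigma-3d\eta/2)$. Young's inequality now yields
\begin{equation}\label{eq:step2}
\kappa a\le C\Big(\kappa\int\chi\,d\sigma+\|\dot h\|_{L^2(\mu_E)}^2+d\kappa\eta\Big).
\end{equation}

\emph{Step 3: averaging over the energy.} By \eqref{eq:chi}, $(f-Z)^2\le2\chi+8(\hat F-1)^2$. Combining this with \eqref{eq:step2} and \eqref{eq:sigma},
\[
\int\frac{2K}{d}(f-Z)^2d\mu_E\le C\int\Big[\frac{2K}{d}(h-f)^2+\dot h^2+Kr\Big]d\mu_E .
\]
To remove the weights, note that $|f-Z|\le1$ and $|h-f|\le1$, so that
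\[
(f-Z)^2\le\frac{4K}{d}(f-Z)^2+\mathbf 1\{K<d/4\},\qquad\frac{2K}{d}(h-f)^2\le\frac43(h-f)^2+Kr .
\]
Hence, for every $E>\min U$,
\[
\Var_{\mu_E}f\le C\int\Big[(h-f)^2+\dot h^2+Ke^{K/n}\mathbf 1\{K>n\}+\mathbf 1\{K<d/4\}\Big]d\mu_E .
\]
Integrate over the law of $H$. By \eqref{eq:dirichlet}, the first two terms give $C\,\Dir(f)$. Under $\mu$ we have $K\sim\mathrm{Gamma}(d/2)$, so $\mu(K>2d/3)$ and $\mu(K<d/4)$ are at most $e^{-cd}$. Finally,
\[
\E_\mu\big[K^2e^{2K/n}\big]=\tfrac d2\big(\tfrac d2+1\big)(1-3/d)^{-d/2-2}\le Cd^2 .
\]
By the Cauchy--Schwarz inequality, the last two terms contribute at most $Ce^{-cd}$.
\end{proof}

\subsection{Mixing across energy surfaces}

What remains is a one-dimensional problem.

\begin{lem}\label{lem:across}
Suppose that \textbf{A2}$(d+1)$ holds. For all bounded measurable $f$,
\[
\Var_\pi f\le C\tau\,\Dir_*(f)+Ce^{-c\sqrt{d/\tau}}(\osc f)^2 .
\]
\end{lem}

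\begin{proof}
Since $\tau\ge1/2$, the claim is trivial for $d<64$. Assume $d\ge64$ and $0\le f\le1$, and put $n=d+1$. We may write $H=Y+K'$, where $K'\sim\mathrm{Gamma}(d/2-1)$ is independent of $(X,Y)$. Choose $G:\R\to[0,1]$ with $G(H)=\E[f(X)\mid H]$.

For $j\in\mathbb Z$ let $I_j:=[y_0+j\sqrt d,\ y_0+(j+1)\sqrt d)$. Let $G_j$ be the Lebesgue average of $G$ over $I_j+d/2$, and put
\[
m_j:=\PP(Y\in I_j),\qquad e_j:=\E\big[(f(X)-G(H))^2;\,Y\in I_j\big].
\]
Then $\sum_je_j=\Dir_*(f)$. By Stirling's formula, the density of $K'$ is at least $c/\sqrt d$ within distance $2\sqrt d$ of $d/2$. So if $y\in I_j$ and $|i-j|\le1$, Jensen's inequality gives $(f(x)-G_i)^2\le C\,\E(f(x)-G(y+K'))^2$. Consequently
\begin{equation}\label{eq:cells}
\E\big[(f(X)-G_j)^2;\,Y\in I_j\big]+m_j(G_j-G_{j\pm1})^2\le Ce_j .
\end{equation}

Let $J$ be the largest integer with $(J+1)\sqrt d\le n$. Integrating Lemma~\ref{lem:law}(ii) across one cell gives
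\[
\sum_{i\ge j}m_i\le\Theta m_j\quad(1\le j\le J),\qquad\sum_{i\le j}m_i\le\Theta m_j\quad(j\le-1),
\]
where, by \eqref{eq:stau},
\[
\Theta:=\big(1-e^{-\sqrt d/(2s)}\big)^{-1}\le1+2s/\sqrt d\le C\sqrt\tau .
\]
Put $a_j:=G_j-G_0$. Summing by parts, and using $a_j^2-a_{j-1}^2\le2a_j(a_j-a_{j-1})$,
\[
\sum_{j=1}^Jm_ja_j^2=\sum_{j=1}^J(a_j^2-a_{j-1}^2)\sum_{i=j}^Jm_i\le2\Theta\sum_{j=1}^Jm_j|a_j|\,|a_j-a_{j-1}| .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:cells}, the left side is at most $C\Theta^2\Dir_*(f)$. The same argument applies to the cells with $j\le-1$, of which only finitely many have positive mass. Using \eqref{eq:cells} once more,
\[
\Var_\pi f\le\E(f(X)-G_0)^2\le C\tau\,\Dir_*(f)+\PP\big(Y\ge y_0+(J+1)\sqrt d\big).
\]
Since $(J+1)\sqrt d\ge n/2$, Lemma~\ref{lem:law}(iii) bounds the last term by $e^{-n/(2s)}$. By \eqref{eq:stau}, $n/s\ge c\sqrt{d/\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}(ii)]
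Let $\osc f\le1$, $v_k:=\Var_\pi(P^kf)$ and $N:=\sqrt{d/\tau}\le2d$. We have $\osc(P^kf)\le1$. Since $P$ is positive semidefinite, $\Dir(P^kf)\le v_k-v_{k+1}$. Theorem~\ref{thm:compare} and Lemma~\ref{lem:across} give
\[
v_k\le C\tau(v_k-v_{k+1})+C\tau e^{-cd}+Ce^{-cN}.
\]
The proof of Lemma~\ref{lem:law} showed that $s\le4n$, so $\tau\le Cd$ and the middle term can be absorbed into the last. Iterating,
\[
v_k\le e^{-ck/\tau}+Ce^{-cN}.
\]
On the other hand, part (i) with $\nu=1$ gives
\[
v_k\le e^{-ck/d}=e^{-c(k/\tau)/N^2}.
\]
Use the first bound when $N\ge(k/\tau)^{1/3}$ and the second otherwise.
\end{proof}

If $\rho=f\pi$ with $0\le f\le M$, then reversibility gives $\|\rho P^k-\pi\|_{TV}^2\le\Var_\pi(P^kf)$. So under the assumptions of Theorem~\ref{thm:dynamic}(ii), the kernel $P_\zeta$ satisfies
\begin{equation}\label{eq:idealmix}
\tmix(M,\delta/2)\le k_0:=\lceil C\tau\log^3(M/\delta)\rceil\qquad(M\ge2,\ 0<\delta\le1/2).
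\end{equation}

\section{Results for a position-independent integration time}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\pi$-invariant kernels put $\Delta(P,P'):=\int\|P(x,\cdot)-P'(x,\cdot)\|_{TV}\,\pi(dx)$. If $\rho\le M\pi$, a telescoping sum gives
\[
\|\rho P^{k}-\rho P'^{\,k}\|_{TV}\le kM\Delta(P,P').
\]
The function $\zeta_T(E):=\max\{T,D(E+2d)\}$ satisfies \textbf{A3}, so \eqref{eq:idealmix} holds for $P_{\zeta_T}$, with $k_0$ independent of $T$. Moreover $\Delta(P_{\zeta_T},P_T)\le\mu(D(H+2d)>T)$, which tends to zero as $T\to\infty$. Take $T$ so large that this is at most $\delta/(4k_0M)$. By Lemma~\ref{lem:leapfrog} below and dominated convergence, $\Delta(P_T,P_{T,\e})\le\delta/(4k_0M)$ for all small $\e$. Then $P_{T,\e}$ has $\tmix(M,\delta)\le k_0$.
\end{proof}

\begin{lem}\label{lem:leapfrog}
For every $x\in\X$ and $T>0$, we have $\|P_{T,\e}(x,\cdot)-P_T(x,\cdot)\|_{TV}\to0$ as $\e\to0$.
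\end{lem}

\begin{proof}
We first recall why conjugate times are isolated. The matrix $J(t):=\partial x_t/\partial p$ solves $J''=-\nabla^2U(x_t)J$ with $J(0)=0$ and $J'(0)=I$. Hence $J^tJ'$ is symmetric, and $J$ and $J'$ have no common null vector. At any time $t_0$, therefore, $J'$ maps $\ker J$ bijectively onto the orthogonal complement of the range of $J$. It follows that $\det J$ vanishes at $t_0$ to the finite order $\dim\ker J(t_0)$. By Fubini's theorem, for a.e.\ $t$ we have $\det J(t)\ne0$ for a.e.\ $p$.

Fix such a $t$. The leapfrog scheme is convergent for Hamilton's equations and for their linearisation. So the result of $\lceil t/\e\rceil$ steps converges to $\varphi_t(x,p)$ in $C^1$ on compact sets of $p$. In particular, the acceptance probability tends to one.

Cover all but an arbitrarily small amount of Gaussian mass by finitely many disjoint closed balls, on each of which $\partial x_t/\partial p$ is uniformly close to one invertible matrix. For small $\e$, the exact and numerical position maps are both diffeomorphisms on each ball. By the change of variables formula, the densities of the image measures converge a.e., and by Scheff\'e's lemma they converge in $L^1$. So the two transitions converge in total variation conditionally on $T\xi=t$. Now integrate over $t$.
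\end{proof}

\subsection{Lower bounds}

These hold for every energy-limited kernel, reversible or not. They rest on a forward--backward decomposition in the spirit of \cite{lz}.

\begin{lem}\label{lem:fb}
Let $(X_k)$ be a stationary chain with an energy-limited kernel. Then $U(X_k)-U(X_0)$ is the difference of two $\mathrm{Gamma}(k(d/2+1))$ variables, which need not be independent. In particular, $\E(U(X_k)-U(X_0))^2\le2k(d+2)$.
\end{lem}

\begin{proof}
Let $\Gamma_j,\Gamma_j'$ belong to the transition $X_j\to X_{j+1}$. Then $U(X_k)-U(X_0)=\sum_{j<k}\Gamma_j-\sum_{j<k}\Gamma_j'$. The variable $\Gamma_j$ is independent of $X_j$, and is conditionally independent of the earlier transitions given $X_j$. So the $\Gamma_j$ are independent. Likewise $\Gamma_j'$ is independent of $X_{j+1}$, and is conditionally independent of the later transitions given $X_{j+1}$. So the $\Gamma_j'$ are independent.
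\end{proof}

Below we put $Y_k:=U(X_k)+\xi_k$ along the stationary chain, with independent standard exponentials $\xi_k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $k=\tmix(4,1/4)$, which we may assume finite. Conditioning $\pi$ on a set of probability $1/4$ shows that $k\ge1$. The law of $X_0$ given $Y_0\le y_1$ is at most $4\pi$. Hence
\[
\PP(Y_k>y_0\mid Y_0\le y_1)\ge\tfrac12-\tfrac14 .
\]
By Lemma~\ref{lem:fb},
\[
\tfrac1{16}(y_0-y_1)^2\le\E(Y_k-Y_0)^2\le2k(d+2)+2\le8kd .
\]
Lemma~\ref{lem:law}(i) gives $k\ge cs^2/d$. Together with $k\ge1$ and \eqref{eq:stau}, this proves $k\ge c\tau$.
\end{proof}

\begin{prop}\label{prop:student}
For a Student target with $0<\nu\le d$ degrees of freedom, every reversible energy-limited kernel has $\Gap(P)\le12\min\{\nu,\nu^2\}/d$.
\end{prop}

\begin{proof}
Let $n=d+\nu$. Up to an additive constant, $U(X)=-\frac n2\log B$ with $B\sim\mathrm{Beta}(\nu/2,d/2)$. So, for any $\nu>0$,
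\begin{equation}\label{eq:student}
\Var_\pi U=\frac{n^2}{4}\sum_{j\ge0}\Big[\frac1{(j+\nu/2)^2}-\frac1{(j+n/2)^2}\Big].
\end{equation}
For $\nu\le d$ we have $n/2\ge\nu$. The first term of the sum is then at least $3/\nu^2$, and comparison with an integral shows that the sum is at least $1/\nu$. Lemma~\ref{lem:fb} with $k=1$ gives $\Dir(U)\le d+2\le3d$. Now use $U$ as a test function.
\end{proof}

\begin{prop}\label{prop:cube}
For every sufficiently large $M$ and every $d\ge\log^2M$, there is a target on $\R^d$ satisfying \textbf{A1} and \textbf{A2}$(d+1)$ for which every energy-limited kernel has $\tmix(M,1/4)\ge c\,\tau\log^3M$.
\end{prop}

\begin{proof}
Put $N:=\frac13\log M\le\sqrt d$ and $n:=d+1$. Start from
\[
U=u_0+n\log V_0,\qquad V_0(x):=\max\{1,\|x\|-N/d\},
\]
where $u_0$ normalises the density. As in Lemma~\ref{lem:law}, the variable $R:=e^{-(Y-u_0)/n}$ has density proportional to $(1+Nr/d)^d$ on $(0,1)$. This function is at least $1$ and lies between $e^{Nr-1/2}$ and $e^{Nr}$. Hence $\E\log^2R\le C/N^2$, and for large $N$,
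\begin{equation}\label{eq:example}
\tau<Cd/N^2,\qquad\PP(R\le e^{-N})>e^{-3N},\qquad\PP(R\ge1/2)>1/2 .
\end{equation}
Mollifying $V_0$ makes it smooth, keeps it convex, and changes $U$ by an arbitrarily small uniform amount. So there is a target satisfying \textbf{A1}, \textbf{A2}$(d+1)$ and \eqref{eq:example}.

Let $k=\tmix(M,1/4)\ge1$, and define $R_k$ from $Y_k$ as above. The law of $X_0$ given $R_0\le e^{-N}$ is at most $M\pi$. Therefore
\[
\tfrac14e^{-3N}\le\PP(R_0\le e^{-N},\,R_k\ge1/2)\le\PP(Y_0-Y_k\ge dN/2).
\]
By Lemma~\ref{lem:fb}, $Y_0-Y_k$ is a difference of two Gamma variables with a common shape parameter at most $3kd$. Bernstein's inequality bounds the right side by $4\exp(-c\min\{dN^2/k,\,dN\})$. For large $M$, and hence large $N$ and $d$, this forces $k\ge cdN\ge c\tau N^3$.
\end{proof}

\section{Discussion}\label{sec:disc}

Under \textbf{A1} and \textbf{A2}$(d+1)$, the variance of the log-density determines the best warm-start mixing time of HMC. We close with the limits of this statement and its practical meaning.

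\subsection{The role of convexity}

Some assumption on the shape of $\pi$ is necessary. Let $m=\lfloor\sqrt d\rfloor$, and let $\pi$ be the product of an $m$-dimensional Cauchy law, with potential $U_1$, and a $(d-m)$-dimensional standard Gaussian. This density is smooth and has a single critical point. By \eqref{eq:student} we have $\Var U_1\asymp m^2$, so $\tau\le C$.

However, the exact flow conserves the energy of the Cauchy block separately. The proofs of Lemma~\ref{lem:fb} and Theorem~\ref{thm:main}(i) then apply with $(U_1,m)$ in place of $(U,d)$. They show that every $P_\zeta$ has $\tmix(4,1/4)\ge c\sqrt d$. Well-behaved coordinates can thus hide a heavy-tailed block from the diagnostic.

Assumption \textbf{A2} is invariant under affine maps, but not under general changes of variable. In particular, the regression example is covered in the coordinates $(\gamma,\lambda)$, and we make no claim about $(\gamma,\log\lambda)$.

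\subsection{Computational cost and dynamic implementations}

Our bounds count iterations. The step size in Theorem~\ref{thm:main}(ii) is not quantified, since we assume no bounds on the derivatives of $U$, and the integration time in \textbf{A3} is sufficient but has not been optimised. Because $T$ depends on the accuracy, Theorem~\ref{thm:main}(ii) is consistent with the failure of geometric ergodicity proved in \cite{lbbg}. Theorems~\ref{thm:dynamic} and~\ref{thm:compare} concern the exact flow. We have not shown that the No-U-Turn criterion selects trajectories long enough to attain these rates.

\subsection{Practitioner guidelines}

For targets satisfying \textbf{A1} and \textbf{A2}$(d+1)$, the population value $1/\tau$ of the E-BFMI separates two causes of slow mixing. If it is small, then no step size, trajectory length or constant mass matrix will help, and the parametrisation or the sampler has to change. If it is of order one, then slow mixing from a warm start can be removed by longer and more accurate trajectories.

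The same number controls Monte Carlo error. Summing the bound of Theorem~\ref{thm:dynamic}(ii) over lags shows that, under $P_\zeta$, the ergodic average of any bounded $f$ has asymptotic variance at most $C\tau(\osc f)^2$. These statements concern the population value of the diagnostic. An estimate computed from a chain that has not converged can still mislead.

\end{document}
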